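\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,parskip,geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\allowdisplaybreaks

\title{The Information Cost of Parameter Drift in a High-order Tuner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known bound on the error of the high-order tuner under measurement noise blows up as the regularization $\mu$ tends to zero. We ask how much the regressors must know about the noise for this to happen. Suppose that they receive $R$ nats per sample about past measurements and are otherwise arbitrary. For Gaussian noise of variance $\sigma^2$, the worst mean-square error of the unregularized tuner with gain $\gamma$ grows by
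\[
G(R)=\sigma^2\bigl(\sqrt{R(R+\gamma)}-R\bigr)^2
\]
per sample, and the worst long-run error of the regularized tuner is $G(R)/(2\gamma\mu)$ to leading order in $\mu$. The relative error of these formulas vanishes as $R\to0$ for fixed gains, and uniformly in $R$ in the small-gain limit. In particular, the best possible rate of exchange is $\gamma\sigma^2$ of squared error per nat, whatever the momentum. For any noise of finite variance, Shannon's distortion--rate function gives the drift up to a factor depending only on $\gamma$.
\end{abstract}

\section{Introduction}
Recursive estimators with constant gains are used in filtering, control and online learning, where the regressors can be neither chosen nor assumed to be exciting. High-order tuners, which filter the gradient before it reaches the estimate, go back to Morse \cite{Morse}. The discrete-time high-order tuner (HT) of Gaudio et al.\ \cite{Gaudio} is stable for arbitrary time-varying regressors, and has since been used in adaptive control \cite{Fisher}.

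Our starting point is the analysis of the HT under noise by McDonald, Cui, Gaudio and Annaswamy \cite{McDonald}. They add a regularization of weight $\mu$, as in the $\sigma$-modification \cite{Ioannou}, and bound the expected increment of a Lyapunov function. For centered noise, their inequality gives a mean-square error whose noise term is of order $\gamma\sigma^2/(\beta\mu)$, where $\gamma$ and $\beta$ are the gains. The regularization biases the estimate, so one would like $\mu$ to be small, and then this bound is very large. It allows the regressors to depend on the past noise in any way. How much of that dependence is needed to make the estimate drift?

The literature treats the extremes. For regressors independent of the noise, the misadjustment of gradient algorithms is classical \cite{Widrow}. Suitable bounded disturbances can make them drift \cite{Sethares}. In a minimum variance loop the regressor is exactly orthogonal to the estimate, whose norm therefore increases \cite{Becker}. Recent bounds for momentum algorithms with dependent data use excitation or a projection \cite{Jin}. To our knowledge, drift has not been determined as a function of the amount of feedback, even for the normalized gradient algorithm.

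Our tools come from several places. The energy inequality that we use adapts the Lyapunov function of \cite{Gaudio}, in the spirit of the $H^\infty$ analysis of LMS \cite{Hassibi}. The change of measure in our first theorem is that of \cite{Russo,Xu}. The worst regressors act like a Maxwell demon \cite{Sagawa}, and their construction borrows the Gaussian measurement and Kalman filter of \cite{Abreu,Sandberg}. Our trade-off is related to those of linear control under a rate constraint \cite{Tanaka,Kostina}, but there the dynamics are given and the control is additive. Here the regressor selects both the contraction and the noise intensity, and a very large regressor removes entropy at no cost. We therefore use a rate--distortion Lagrangian, in place of entropy, as a Lyapunov functional.

The main contribution is the trade-off $G(R)$, with upper and lower bounds that match in the two limits named in the abstract. We also give a finite-time bound with the optimal cost per nat, and show that this cost is finite exactly when the noise is sub-Gaussian. The results cover all gains admitted in \cite{McDonald}, as well as the normalized gradient algorithm.

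Section \ref{sec:problem} states the problem and recalls some facts from information theory. Section \ref{sec:HT} presents the algorithm and its energy inequality, which is proved in the Appendix. Section \ref{sec:drift} contains the three theorems, and Section \ref{sec:conclusion} concludes.

\section{Problem Statement and Preliminaries}\label{sec:problem}
Let $\eta_1,\eta_2,\ldots$ be i.i.d.\ with mean zero and variance $\sigma^2\in(0,\infty)$. They are adapted to a filtration $\{\mathcal F_k\}$, which may carry further randomness, and $\eta_{k+1}$ is independent of $\mathcal F_k$. The measurements are
\[
y_{k+1}=\phi_k^T\theta^*+\eta_{k+1},\qquad \theta^*,\phi_k\in\R^N,\quad N\ge2,
\]
where $\theta^*$ is constant and $\phi_k$ is $\mathcal F_k$-measurable. We assume no bound on the regressors and no excitation.

Write $I(\cdot\,;\cdot)$ for mutual information in nats, and $\eta_1^n=(\eta_1,\ldots,\eta_n)$. We measure feedback by
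\begin{equation}\label{eq:info}
I_n=I(\eta_1^n;\phi_0^{n-1})=\sum_{k<n}I(\eta_1^k;\phi_k\mid\phi_0^{k-1}).
\end{equation}
The second form follows from the chain rule and causality. In it $\eta_1^k$ may be replaced by $y_1^k$, so $I_n$ is the directed information \cite{Massey} from the measurements to the regressors. It vanishes for exogenous regressors. It is at most $nj\log2$ if the measurements reach the regressors only through a link carrying $j$ bits per sample.

We say that the regressors have \emph{rate at most $R$} if $\limsup I_n/n\le R$. For the estimate $\vartheta_k$ of Section \ref{sec:HT}, the problem is to find the \emph{drift} and the \emph{residual error},
\begin{align*}
\mathcal D(R)&=\sup\ \limsup_{n\to\infty}\ \frac1nE\norm{\vartheta_n-\theta^*}^2 &&(\mu=0),\\
\mathcal S_\mu(R)&=\sup\ \limsup_{n\to\infty}\ \frac1n\sum_{k=1}^nE\norm{\vartheta_k-\theta^*}^2 &&(\mu>0),
\end{align*}
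where the suprema are over all regressors of rate at most $R$.

We use the two standard theorems below. The first is the Donsker--Varadhan inequality. See \cite{PW} for both.

\begin{theorem}\label{thm:DV}
Let $\bar U,\bar Z$ be independent, with the same marginal laws as $U,Z$. For measurable $\Phi\ge0$,
\[
E\,\Phi(U,Z)\le I(U;Z)+\log E\exp\Phi(\bar U,\bar Z).
\]
\end{theorem}

\begin{theorem}\label{thm:shannon}
\begin{enumerate}
\item If $X\in\R^m$ and $\zeta$ is $N(0,sI)$ and independent of $(X,Z)$, then
\[
I(X;X+\zeta\mid Z)\le\frac m2\log\Bigl(1+\frac{E\norm{X-E(X|Z)}^2}{ms}\Bigr).
\]
\item If $\xi$ is standard normal, then
\[
I(\xi;Z)\ge-\tfrac12\log E(\xi-E(\xi|Z))^2\ge\tfrac12E[E(\xi|Z)^2].
\]
\item Let $\mathcal E(R)=\sup\{E[E(\eta_1|J)^2]:I(\eta_1;J)\le R\}$, which is $\sigma^2$ minus the distortion--rate function of the noise. Then $\mathcal E$ is concave and nondecreasing, and for every $Z$,
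\[
E\norm{E(\eta_1^n|Z)}^2\le n\,\mathcal E\bigl(I(\eta_1^n;Z)/n\bigr).
\]
\end{enumerate}
\end{theorem}

\section{The High-order Tuner Algorithm}\label{sec:HT}
Starting from deterministic $\theta_0,\vartheta_0$, the HT of \cite{Gaudio,McDonald} is
\begin{align*}
\nabla f_{k+1}(\theta)&=\frac{\phi_k(\phi_k^T\theta-y_{k+1})}{1+\norm{\phi_k}^2}+\mu(\theta-\theta_0),\\
\theta_{k+1}&=(1-\beta)\bigl(\theta_k-\gamma\beta\nabla f_{k+1}(\theta_k)\bigr)+\beta\vartheta_k,\\
\vartheta_{k+1}&=\vartheta_k-\gamma\nabla f_{k+1}(\theta_{k+1}).
\end{align*}
Throughout we assume
\begin{equation}\label{eq:gains}
0<\beta\le1,\qquad 0\le\mu\le1,\qquad 0<\eps:=\sqrt{8\gamma/\beta}\le1 .
\end{equation}
The gains of \cite{McDonald} satisfy $\gamma\le\beta(2-\beta)/16$, and hence \eqref{eq:gains}. For $\beta=1$, $\vartheta_k$ follows the normalized gradient algorithm with leakage.

We work in mean square because the pathwise boundedness stated in \cite[Theorem 4.1]{McDonald} cannot hold for unbounded i.i.d.\ noise. Indeed, for $\beta<1$ and a constant nonzero regressor, $\theta_{k+1}$ is a fixed affine function of $(\theta_k,\vartheta_k)$ plus a fixed nonzero vector times $\eta_{k+1}$. We use no result of \cite{McDonald}.

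Write $\phi_k=\sqrt{h_k/(1-h_k)}\,u_k$ with $\norm{u_k}=1$ and $0\le h_k<1$. Put $\alpha=\beta(1-\beta)$ and
\begin{gather*}
v_k=\vartheta_k-\theta^*,\qquad \delta_k=\vartheta_k-\theta_k,\qquad K_k=\gamma(h_ku_ku_k^T+\mu I),\\
\omega_k=\gamma\sqrt{h_k(1-h_k)}\,u_k\eta_{k+1}+\gamma\mu(\theta_0-\theta^*).
\end{gather*}
Then $-\gamma\nabla f_{k+1}(\theta)=\omega_k-K_k(\theta-\theta^*)$, and substitution gives
\begin{align}
v_{k+1}&=[I-K_k(I-\alpha K_k)]v_k+(1-\beta)K_k(I-\beta K_k)\delta_k+(I-\alpha K_k)\omega_k,\label{eq:v}\\
\delta_{k+1}&=(1-\beta)(I+K_k)(I-\beta K_k)\delta_k+[I-\alpha(I+K_k)](\omega_k-K_kv_k).\label{eq:d}
\end{align}
Note that $\alpha\le1/4$ and $\norm{K_k}\le2\gamma\le\beta/4$. Define
\[
X_k=\begin{pmatrix}v_k\\ \sqrt\eps\,\delta_k\end{pmatrix},\quad V_k=\norm{X_k}^2,\quad
B^2=\max\{V_0,2\norm{\theta_0-\theta^*}^2\},\quad c_\mu=\gamma\mu\,\frac{2-\mu}{1+\mu}.
\]

\begin{lemma}\label{lem:energy}
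If the noise is zero, then $V_k\le B^2$ for all $k$. If instead the term $\gamma\mu(\theta_0-\theta^*)$ is removed from $\omega_k$, then for all values of $X_k$, $\phi_k$ and $\eta_{k+1}$,
\begin{align}
(1+c_\mu)V_{k+1}&\le V_k+\frac{\gamma(1-h_k)}{2-\eps h_k}\,\eta_{k+1}^2\le V_k+\frac\gamma2\eta_{k+1}^2,\label{eq:energy}\\
V_{k+1}+4\gamma\norm{\delta_{k+1}}^2&\le V_k+\frac\gamma2\eta_{k+1}^2.\label{eq:lag}
\end{align}
\end{lemma}

By linearity, $X_k$ is the sum of a noise-free response, of norm at most $B$, and the response to the noise when $\theta_0=\vartheta_0=\theta^*$, with the same regressors. \emph{In Section \ref{sec:drift}, the symbols $X_k,v_k,\delta_k,V_k$ refer to this second response.} It satisfies
\begin{equation}\label{eq:sums}
V_n+c_\mu\sum_{k=1}^nV_k\le\frac\gamma2\norm{\eta_1^n}^2,\qquad
\sum_{k=1}^n\norm{\delta_k}^2\le\frac18\norm{\eta_1^n}^2,
\end{equation}
and $EV_k\le\gamma\sigma^2/(2c_\mu)$ if $\mu>0$. The noise-free response does not affect $\mathcal D(R)$, or the limits of $\mu\mathcal S_\mu(R)$ as $\mu\to0$. The time average of $E\norm{\theta_k-\vartheta_k}^2$ is bounded uniformly in $\mu$, so these limits are also the same for $\theta_k$ as for $\vartheta_k$.

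\section{Boundedness and Drift}\label{sec:drift}
We first bound the error at finite times in Section \ref{sec:finite}. We then determine the trade-off for Gaussian noise in Section \ref{sec:gauss}, and treat general noise in Section \ref{sec:general}.

\subsection{Boundedness under Limited Feedback}\label{sec:finite}
\begin{theorem}\label{thm:finite}
Suppose that the noise is sub-Gaussian: $Ee^{t\eta_1}\le e^{\bar\sigma^2t^2/2}$ for all real $t$. Then for all regressors and all $n\ge1$,
\[
\bigl(E\norm{\vartheta_n-\theta^*}^2\bigr)^{1/2}\le B+\bar\sigma\sqrt\gamma\,\bigl(\sqrt{N/2}+\sqrt{I_n}\bigr).
\]
If $\mu>0$, then also
\[
\Bigl(\frac1n\sum_{k=1}^nE\norm{\vartheta_k-\theta^*}^2\Bigr)^{1/2}\le B+\bar\sigma\sqrt\gamma\,\Bigl(\sqrt{N/2}+\sqrt{I_n/(nc_\mu)}\Bigr).
\]
\end{theorem}
\begin{proof}
Write $\eta=\eta_1^n$. Let $Q\succeq0$ be a matrix function of $\phi_0^{n-1}$ with $\norm Q\le a$ and $\tr Q\le b$. Take $0<t<1$ and $s=t/(2a\bar\sigma^2)$. For a fixed value of $Q$ and an independent standard normal vector $\zeta$,
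\[
Ee^{s\eta^TQ\eta}=Ee^{\sqrt{2s}\,\zeta^TQ^{1/2}\eta}\le\det(I-2s\bar\sigma^2Q)^{-1/2}\le e^{s\bar\sigma^2b/(1-t)}.
\]
Theorem \ref{thm:DV} gives $E\,\eta^TQ\eta\le\bar\sigma^2[2aI_n/t+b/(1-t)]$. The infimum over $t$ is $\bar\sigma^2(\sqrt{2aI_n}+\sqrt b)^2$.

For $k\le n$ we have $v_k=M_k\eta$, where $M_k$ has $N$ rows and depends only on the regressors. Since \eqref{eq:sums} holds for every vector $\eta$,
\[
\norm{M_k}^2\le\gamma/2,\qquad c_\mu\Bigl\lVert\sum_{k\le n}M_k^TM_k\Bigr\rVert\le\gamma/2 .
\]
Apply the bound above to $Q=M_n^TM_n$, with $a=\gamma/2$ and $b=N\gamma/2$. Then apply it to $Q=\sum_kM_k^TM_k$, with $a=\gamma/(2c_\mu)$ and $b=nN\gamma/2$. Adding the noise-free response completes the proof.
\end{proof}

Thus, if $I_n$ is bounded, the HT is bounded in mean square with neither regularization nor excitation. For small $\mu>0$, the feedback term overtakes the term $\sqrt{N/2}$ at a rate of about $N\gamma\mu$ nats per sample.

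\subsection{The Trade-off for Gaussian Noise}\label{sec:gauss}
For $0<R<\infty$, let $\rho=(\sqrt{R(R+\gamma)}-R)/\gamma$. Then
\begin{equation}\label{eq:rho}
0<\rho<\frac12,\qquad R=\frac{\gamma\rho^2}{1-2\rho},\qquad G(R)=\gamma^2\sigma^2\rho^2.
\end{equation}

\begin{theorem}\label{thm:main}
Let the noise be Gaussian and $0<R<\infty$. Each of the three numbers
\[
\mathcal D(R),\qquad\liminf_{\mu\to0}2\gamma\mu\,\mathcal S_\mu(R),\qquad\limsup_{\mu\to0}2\gamma\mu\,\mathcal S_\mu(R)
\]
lies between
\[
\bigl(1-\eps\sqrt{2\rho}\bigr)G(R)\qquad\text{and}\qquad\min\bigl\{\gamma\sigma^2R,\ (1+\eps)^2G(R)\bigr\}.
\]
In particular, their ratios to $G(R)$ tend to $1$ as $R\to0$ for any fixed gains, and uniformly in $R$ and $N$ as $\gamma/\beta\to0$.
\end{theorem}

The upper bound rests on the following functional. Fix a price $\lambda>0$ per nat. For a square-integrable random vector $X$ and side information $Z$, let
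\[
\Psi(X|Z)=\sup_Y\Bigl\{E\norm{E(X|Y,Z)}^2-\lambda I(X;Y\mid Z)\Bigr\},
\]
where the supremum is over all observations $Y$ on extensions of the probability space. This is $E\norm X^2$ minus the conditional rate--distortion Lagrangian. It is nonnegative and depends only on the law of $(X,Z)$. We may always take $Y$ to be generated from $(X,Z)$ with fresh randomness.

\begin{lemma}\label{lem:psi}
\begin{enumerate}
\item $\Psi(X|Z,U)\le\Psi(X|Z)+\lambda I(X;U\mid Z)$.
\item If $A$ is a matrix function of $Z$ with $\norm A\le a\le1$, then $\Psi(AX|Z)\le a^2\Psi(X|Z)$.
\item For $0<\kappa<1$ we have $\Psi(X|Z)\ge(1-\kappa)E\norm X^2-C_\kappa$, where $C_\kappa$ depends only on $\kappa$, $\lambda$ and the dimension.
\end{enumerate}
\end{lemma}
\begin{proof}
For 1, use $(Y,U)$ as the observation and apply the chain rule. For 2, an observation generated from $(AX,Z)$ has $I(X;Y|Z)=I(AX;Y|Z)$. Also $\norm{E(AX|Y,Z)}\le a\norm{E(X|Y,Z)}$ and $\lambda\ge a^2\lambda$. For 3, observe $X$ in standard normal noise. The mean-square error is at most the dimension, and by Theorem \ref{thm:shannon} the information is at most logarithmic in $E\norm X^2$.
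\end{proof}

The key step bounds the increase of $\Psi$ when one direction is contracted and perturbed. It assumes nothing about the law of $X$.

\begin{lemma}\label{lem:heat}
Let a unit vector $e$ and numbers $\nu\in[0,1/2]$ and $T\ge0$ be functions of $Z$, with $T$ bounded. Let $\xi$ be standard normal and independent of $(X,Z)$, and put
\[
W=(I-\nu ee^T)^{1/2},\qquad X'=WX+\sqrt{\nu T}\,e\,\xi .
\]
Then
\[
\Psi(X'|Z)\le\Psi(X|Z)+E\Bigl[\log\frac1{1-\nu}\,\bigl(\sqrt T-\sqrt{\lambda/2}\bigr)_+^2\Bigr].
\]
\end{lemma}
\begin{proof}
Put $q=\nu T$, and suppose first that $q\le\lambda/2$. Let $Y$ be an observation generated from $(X',Z)$, with finite information. We compute all moments and informations conditionally on $Z$, and average over $Z$ at the end. A hat denotes conditional expectation given $Y$, and a tilde denotes the residual. Let $z=e^TWX$ and $z'=e^TX'=z+\sqrt q\,\xi$.

\emph{Improving the observation.} Suppose that $s=E\tilde z'^2>\lambda/2$. Append to $Y$ the value of $z'$ in independent Gaussian noise of variance $s\lambda/(2s-\lambda)$. Linear estimation then achieves residual variance $\lambda/2$, so $E\norm{\hat X'}^2$ increases by at least $s-\lambda/2$. By Theorem \ref{thm:shannon}, the information increases by at most $\frac12\log(2s/\lambda)$. Since $s-\lambda/2\ge\frac\lambda2\log(2s/\lambda)$, the objective does not decrease. (This is the condition behind the splitting of reproduction points in \cite{Rose}.) We may therefore assume $E\tilde z'^2\le\lambda/2$, and so
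\begin{equation}\label{eq:resid}
E\tilde z^2\le\bigl(\sqrt{\lambda/2}+\sqrt q\bigr)^2=\frac\lambda2\Lambda,\qquad\Lambda=\bigl(1+\sqrt{2q/\lambda}\bigr)^2.
\end{equation}

\emph{Using the same observation for $X$.} Put $S=E\hat z^2$, $a=E\hat\xi^2$ and $\chi=E\hat z\hat\xi$, so that $\chi^2\le aS$. Since $\norm{W\hat X}^2\le\norm{\hat X}^2-\nu\hat z^2$,
\[
E\norm{\hat X'}^2-E\norm{\hat X}^2\le-\nu S+2\sqrt q\,\chi+qa .
\]
Independence gives $Ez\xi=0$, and hence $E\tilde z\xi=-\chi$. It also gives
\[
I(X';Y)=I(X,\xi;Y)=I(X;Y)+I(\xi;X,Y).
\]
The variables $\hat\xi$ and $\tilde z$ are orthogonal functions of $(X,Y)$. Projecting $\xi$ on them, we obtain from Theorem \ref{thm:shannon} and \eqref{eq:resid} that
\[
\lambda I(\xi;X,Y)\ge\frac\lambda2a+\frac{\chi^2}\Lambda .
\]
The objective for $X'$ therefore exceeds that for $X$ by at most
\begin{align}
-\nu S-\Bigl(\frac\lambda2-q\Bigr)a+2\sqrt q\,\chi-\frac{\chi^2}\Lambda
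&\le2|\chi|\Bigl(\sqrt q-\sqrt{\nu(\lambda/2-q)}\Bigr)-\frac{\chi^2}\Lambda\nonumber\\
&\le\Lambda\,\nu\bigl(\sqrt T-\sqrt{\lambda/2-q}\bigr)_+^2.\label{eq:small}
\end{align}

\emph{Subdividing the step.} In general, let $\nu_j=1-(1-\nu)^{1/j}$. Then $j$ successive steps with parameters $(e,\nu_j,T)$ and independent noises produce the same law of $(X',Z)$ as the original step. We have $j\nu_j\le-\log(1-\nu)$, and $\nu_jT\to0$ uniformly. Apply \eqref{eq:small} to each of the $j$ steps and let $j\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, upper bound]
The bound $\gamma\sigma^2R$ follows from Theorem \ref{thm:finite} with $\bar\sigma=\sigma$, since $c_\mu\sim2\gamma\mu$. For the other bound, write \eqref{eq:v}--\eqref{eq:d} as
\[
\sqrt{1+c_\mu}\,X_{k+1}=AX_k+b\,\xi,\qquad\xi=\eta_{k+1}/\sigma,
\]
where $A$ and $b$ are functions of $\phi_k$. Put $h=h_k$ and $T=\frac12(1+\eps)\gamma\sigma^2(1-h)$. Since $(1+\eps)(2-\eps h)\ge2$, inequality \eqref{eq:energy} shows that the matrix $[A,\ b/\sqrt T]$ has norm at most one. Hence
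\[
AA^T\preceq I-\nu ee^T=W^2,\qquad\nu=\norm b^2/T,\quad e=b/\norm b,
\]
with any unit vector $e$ if $b=0$. The coefficients of $\omega_k$ in \eqref{eq:v}--\eqref{eq:d} have norm at most one, so
\[
\norm b^2\le(1+c_\mu)(1+\eps)\gamma^2\sigma^2h(1-h),\qquad\nu\le2(1+c_\mu)\gamma h .
\]
As $c_\mu\le2\gamma\le\eps^2/4$, it follows that $\nu\le5\eps^2/16$ and
\[
\log\frac1{1-\nu}\le\frac\nu{1-\nu}\le2\gamma h\,\frac{1+\eps^2/4}{1-5\eps^2/16}\le2(1+\eps)\gamma h .
\]
One step of the HT is thus the contraction $W^{-1}A$, followed by a step as in Lemma \ref{lem:heat}, followed by division by $\sqrt{1+c_\mu}$.

Choose $\lambda=(1+\eps)\gamma\sigma^2\ell$ with $\ell=(1-2\rho)^2/(1-\rho)$. The increase in Lemma \ref{lem:heat} is then at most
\[
H=(1+\eps)^2\gamma^2\sigma^2\max_{0\le h\le1}h\bigl(\sqrt{1-h}-\sqrt\ell\bigr)_+^2=(1+\eps)^2\gamma^2\sigma^2\frac{\rho^3}{1-\rho}.
\]
Here the maximum is at $h=\rho$, because $\sqrt h\,(\sqrt{1-h}-\sqrt\ell)$ is concave in $\sqrt h$ and stationary there. By \eqref{eq:rho}, $\ell R/\gamma=\rho^2(1-2\rho)/(1-\rho)$, so
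\begin{equation}\label{eq:dual}
\lambda R+H\le(1+\eps)^2G(R).
\end{equation}

Let $\Psi_k=\Psi(X_k|\phi_0^{k-1})$, so that $\Psi_0=0$. Given $\phi_0^{k-1}$, the state $X_k$ is a function of $\eta_1^k$. Lemmas \ref{lem:psi} and \ref{lem:heat} therefore give
\[
(1+c_\mu)\Psi_{k+1}\le\Psi(X_k|\phi_0^k)+H\le\Psi_k+\lambda I(\eta_1^k;\phi_k\mid\phi_0^{k-1})+H .
\]
Summing and using \eqref{eq:info},
\[
\Psi_n+c_\mu\sum_{k=1}^n\Psi_k\le\lambda I_n+nH .
\]
Insert $\Psi_k\ge(1-\kappa)E\norm{v_k}^2-C_\kappa$, divide by $n$ and let $n\to\infty$. For the statement on $\mathcal S_\mu$, take the supremum over regressors and let $\mu\to0$. Finally let $\kappa\to0$ and use \eqref{eq:dual}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, lower bound]
Put
\[
\tau=1-\eps\sqrt{2\rho}>0,\qquad g=\tau G(R),\qquad D=\tfrac12\tau\gamma\sigma^2(1-2\rho).
\]
Then $g/(2D)=R$ by \eqref{eq:rho}. Let $\mu\in[0,\rho]$ be small. Constants $C$ below do not depend on $\mu$ or on time.

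\emph{The regressors.} We define observations $Y_1,Y_2,\ldots$ inductively, and let $\mathcal Y_k=\sigma(Y_1,\ldots,Y_k)$. Let $m_k$ and $P_k$ be the conditional mean and covariance of $v_k$ given $\mathcal Y_k$. Let $m_k^-$ and $P_k^-$ be those given $\mathcal Y_{k-1}$, and put $\Gamma_n=\sum_{k=1}^n\tr(P_k^--P_k)$. Step $k\ge0$ is as follows.
\begin{enumerate}
\item If $\Gamma_k\le gk$, the step is \emph{active}: take $h_k=\rho$ and a $\mathcal Y_k$-measurable unit vector $u_k\perp m_k$. This is possible because $N\ge2$. Otherwise the step is \emph{idle}: take $\phi_k=0$.
\item Take an orthonormal eigenbasis of $P_{k+1}^-$. For each of its vectors $e$ with eigenvalue $p>D$, let $Y_{k+1}$ report $e^Tv_{k+1}$ in fresh Gaussian noise of variance $pD/(p-D)$.
\end{enumerate}
As in the Kalman filter, $(v_k,\delta_k)$ is conditionally Gaussian given $\mathcal Y_k$. Each report lowers an eigenvalue $p$ to $D$, and carries $\frac12\log(p/D)\le(p-D)/(2D)$ nats. Therefore
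\begin{equation}\label{eq:budget}
P_k\preceq DI,\qquad I_n\le I(\eta_1^n;Y_1^n)\le\frac{E\Gamma_n}{2D}.
\end{equation}

\emph{The covariance of $\delta_k$.} Let $s_k^2$ be the norm of the conditional covariance of $\delta_k$ given $\mathcal Y_k$. Observations only decrease the covariance. In \eqref{eq:d}, the coefficient of $\delta_k$ has norm at most $1-3\beta/4$, and $\norm{K_k}\le2\gamma\rho$. Using $D\le\gamma\sigma^2/2$ and $\gamma\le\beta/8$,
\[
s_{k+1}^2\le\Bigl[\Bigl(1-\frac{3\beta}4\Bigr)s_k+2\gamma\rho\sqrt D\Bigr]^2+\gamma^2\sigma^2\rho
\le\Bigl(1-\frac{3\beta}4\Bigr)s_k^2+\frac43\gamma^2\sigma^2\rho .
\]
Since $s_0=0$, we get $s_k^2\le\frac29\eps^2\gamma\sigma^2\rho$, and so $s_k\sqrt D\le\frac13\eps\gamma\sigma^2\sqrt\rho$.

\emph{The growth of $\Gamma_n$.} Along an eigenvector of $K_k$ with eigenvalue $t$, equation \eqref{eq:v} reads
\[
v^+=(1-t_1)v+t_2\delta+(1-\alpha t)\omega,\qquad t_1,t_2\in[0,t].
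\]
The first two terms lower the conditional variance by at most $2t(D+s_k\sqrt D)$. Summing over an eigenbasis, we find for an active step that
\begin{align*}
\tr P_{k+1}^--\tr P_k
&\ge\Bigl(1-\frac{\gamma\rho}2\Bigr)\gamma^2\sigma^2\rho(1-\rho)-\frac23\eps\gamma^2\sigma^2\rho^{3/2}-2\gamma\rho D-C\mu\\
&\ge\tau\gamma^2\sigma^2\rho(1-\rho)-2\gamma\rho D-C\mu\;=\;g-C\mu .
\end{align*}
The second inequality uses $1-\rho\ge\frac12$, $\gamma\rho/2\le\eps\sqrt\rho/16$ and $\frac43+\frac1{16}<\sqrt2$. Since $0\le\tr P_k\le ND$, a run of $j$ active steps increases $\Gamma$ by at least $j(g-C\mu)-ND$.

In any step $\Gamma$ increases by at most $C$. In an idle step $\norm{P_{k+1}^-}\le(\sqrt D+\gamma\mu s_k)^2$, so the increase is at most $C\mu$, which is less than $g$ for small $\mu$. Induction gives the upper bound below, and considering the last idle step before $n$ gives the lower bound:
\begin{equation}\label{eq:gamma}
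(g-C\mu)n-C\le\Gamma_n\le gn+C .
\end{equation}
By \eqref{eq:budget}, the regressors have rate at most $R$.

\emph{The growth of the error.} By construction $K_km_k=\gamma\mu m_k$. With $\hat\delta_k=E(\delta_k|\mathcal Y_k)$, equation \eqref{eq:v} gives
\[
\norm{m_{k+1}^-}^2\ge2m_k^Tm_{k+1}^--\norm{m_k}^2\ge\norm{m_k}^2-2\gamma\mu\bigl(\norm{m_k}^2+\norm{m_k}\norm{\hat\delta_k}\bigr).
\]
Also $E\norm{m_{k+1}}^2=E\norm{m_{k+1}^-}^2+E(\Gamma_{k+1}-\Gamma_k)$. Hence
\[
E\norm{m_n}^2+2\gamma\mu\sum_{k<n}E\bigl(\norm{m_k}^2+\norm{m_k}\norm{\hat\delta_k}\bigr)\ge E\Gamma_n .
\]
Recall that $E\norm{m_k}^2\le E\norm{v_k}^2$. For $\mu=0$, \eqref{eq:gamma} now gives $E\norm{v_n}^2\ge gn-C$. For $\mu>0$ we have $E\norm{m_k}^2\le C/\mu$, so by \eqref{eq:sums} and the Cauchy--Schwarz inequality the mixed terms contribute at most $C\sqrt\mu\,n$. Therefore
\[
2\gamma\mu\,\liminf_{n\to\infty}\frac1n\sum_{k=1}^nE\norm{v_k}^2\ge g-C\sqrt\mu .
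\]
This proves the lower bound. The last assertion of the theorem follows because $\rho\to0$ and $G(R)\sim\gamma\sigma^2R$ as $R\to0$.
\end{proof}

The momentum parameter $\beta$ does not appear in $G$. Inverting $G$ shows that, for small gains, an error growing like $s\sigma\sqrt n$ with $s<\gamma/2$ costs $s^2/(\gamma-2s)$ nats per sample. The theorem also shows that the order $1/\mu$ in the bound of \cite{McDonald} is attained at every positive rate of feedback. By Theorem \ref{thm:finite}, the residual error stays bounded as $\mu\to0$ at rate zero.

\subsection{Noise with Finite Variance}\label{sec:general}
We now assume only two moments, and let $\mathcal E$ be as in Theorem \ref{thm:shannon}.

\begin{theorem}\label{thm:general}
For every $0<R<\infty$,
\[
\frac{\gamma^2}5\,\mathcal E(R)\le\mathcal D(R)\le\frac\gamma2\,\mathcal E(R).
\]
Moreover, $\sup_{R>0}\mathcal D(R)/R$ is finite if and only if the noise is sub-Gaussian.
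\end{theorem}
\begin{proof}
For the upper bound, let $Z=(\phi_0^{n-1},v_n+\zeta)$ with $\zeta$ standard normal and independent. By \eqref{eq:sums}, $E\norm{v_n}^2=O(n)$, so Theorem \ref{thm:shannon} gives $I(\eta_1^n;Z)\le I_n+O(\log n)$. With $M_n$ as in the proof of Theorem \ref{thm:finite}, we have $E(v_n|Z)=M_nE(\eta_1^n|Z)$. Thus
\[
E\norm{v_n}^2\le N+\frac\gamma2E\norm{E(\eta_1^n|Z)}^2\le N+\frac\gamma2\,n\,\mathcal E\Bigl(\frac{I_n+O(\log n)}n\Bigr).
\]
Being concave, $\mathcal E$ is continuous at $R$, and the bound follows.

For the lower bound, let $(\eta_k,J_k)$ be i.i.d.\ pairs with $I(\eta_k;J_k)\le R$, and put $\hat\eta_k=E(\eta_k|J_k)$. Let $m_k=E(v_k|J_1^k)$, and take for $\phi_k$ a unit vector that depends on $J_1^k$ and is orthogonal to $m_k$. Then $I_n\le nR$ and $h_k=1/2$. By \eqref{eq:v}, the increment $m_{k+1}-m_k$ is parallel to $\phi_k$. It is the sum of a function of $J_1^k$ and $\frac\gamma2(1-\frac{\alpha\gamma}2)\phi_k\hat\eta_{k+1}$. Since $\alpha\gamma/2\le1/64$,
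\[
E\norm{m_{k+1}}^2\ge E\norm{m_k}^2+\frac{\gamma^2}5E\hat\eta_1^2 .
\]
Sum over $k$ and take the supremum over the law of $(\eta_1,J_1)$.

If the noise is sub-Gaussian, Theorem \ref{thm:finite} gives $\mathcal D(R)\le\gamma\bar\sigma^2R$. Conversely, suppose that $\mathcal D(R)\le CR$ for all $R>0$. Fix $t>0$ with $p=P(|\eta_1|\ge t)>0$, and take $J=\operatorname{sign}(\eta_1)\mathbf 1\{|\eta_1|\ge t\}$. The entropy of $J$ is at most $p(1+\log(2/p))$, while $E[E(\eta_1|J)^2]\ge pt^2$. The lower bound gives
\[
\gamma^2t^2\le5C\bigl(1+\log(2/p)\bigr).
\]
So the noise has Gaussian tails and, being centered, is sub-Gaussian.
\end{proof}

\section{Conclusions}\label{sec:conclusion}
Drift of the HT under white noise has to be paid for with information flowing from the measurements to the regressors. Without such information the estimates are bounded in mean square, with no regularization. With it, $G(R)$ describes both the drift of the unregularized tuner and the residual error of the regularized one, for Gaussian noise. For general noise of finite variance, the distortion--rate function determines the order of the drift.

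For fixed gains and a fixed positive rate, Theorem \ref{thm:main} gives explicit two-sided bounds and not the exact value, which remains open. We have also not treated noise with a conditional bias, which is allowed in \cite{McDonald}.

\section{Appendix}
\begin{proof}[Proof of Lemma \ref{lem:energy}]
We drop the index $k$ and mark time $k+1$ by $+$. Let $x=\theta^+-\theta^*$, $x_0=\theta_0-\theta^*$ and $w=\omega-Kx$. The algorithm reads
\[
x=v-(1-\beta)\delta+\alpha\bigl(\omega-K(v-\delta)\bigr),\qquad v^+=v+w=x+\delta^+ .
\]
Since $v-x=\delta^+-w$, we have $\omega-K(v-\delta)=w+K\delta-K(\delta^+-w)$, and therefore
\[
(I-\alpha K)(\delta^+-w)=(1-\beta)(I-\beta K)\delta-\alpha w .
\]
For each eigenvalue $t\in[0,1/4]$ of $K$, both $(1-\beta t)/(1-\alpha t)$ and $\alpha/(1-\alpha t)$ lie in $[0,1]$. Hence $\norm{\delta^+}\le(1-\beta)\norm\delta+\norm w$. By convexity, $\norm{\delta^+}^2\le(1-\beta)\norm\delta^2+\norm w^2/\beta$, and so
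\[
\norm{\delta^+}^2-\norm\delta^2\le-\beta\norm{\delta^+}^2+\frac2\beta\norm w^2 .
\]
Also
\[
\norm{v^+}^2-\norm v^2\le2w^Tv^+\le2w^Tx+\frac{\eps\beta}2\norm{\delta^+}^2+\frac2{\eps\beta}\norm w^2 .
\]
Add $\eps$ times the first inequality to the second, and use $\beta=8\gamma/\eps^2$ and $\eps\le1$. This gives
\[
V^+-V\le2w^Tx+\frac\eps{2\gamma}\norm w^2-4\gamma\norm{\delta^+}^2 .
\]
Split $w=w_1+w_2$, where
\[
w_1=\gamma\sqrt h\,su,\qquad s=\sqrt{1-h}\,\eta-\sqrt h\,u^Tx,\qquad w_2=-\gamma\mu(x-x_0).
\]
Then $\norm w^2\le2\norm{w_1}^2+2\norm{w_2}^2$, and
\begin{align*}
2w_1^Tx+\frac\eps\gamma\norm{w_1}^2&=\gamma\bigl[2s\sqrt{1-h}\,\eta-(2-\eps h)s^2\bigr]\le\frac{\gamma(1-h)}{2-\eps h}\eta^2,\\
2w_2^Tx+\frac\eps\gamma\norm{w_2}^2&\le\gamma\mu\bigl[-2(x-x_0)^Tx+\mu\norm{x-x_0}^2\bigr].
\end{align*}

If $\eta=0$, bound the last bracket by $\norm{x_0}^2-\norm x^2$. Since $V^+\le2\norm x^2+3\norm{\delta^+}^2$, we obtain $V^+-V\le\gamma\mu(\norm{x_0}^2-V^+/2)$. Induction gives $V_k\le B^2$.

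Removing $\gamma\mu(\theta_0-\theta^*)$ from $\omega$ amounts to setting $x_0=0$ in $w_2$. Then
\[
V^+-V\le\frac{\gamma(1-h)}{2-\eps h}\eta^2-\gamma\mu(2-\mu)\norm x^2-4\gamma\norm{\delta^+}^2 .
\]
As $(1-h)/(2-\eps h)\le1/2$, this proves \eqref{eq:lag}, and also \eqref{eq:energy} when $\mu=0$. For $\mu>0$,
\[
V^+\le(1+\mu)\norm x^2+(2+1/\mu)\norm{\delta^+}^2,
\]
while $c_\mu(1+\mu)=\gamma\mu(2-\mu)$ and $c_\mu(2+1/\mu)\le4\gamma$. This proves \eqref{eq:energy}.
\end{proof}

\end{document}
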